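\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\unit}[1]{\mathbf{1}^{#1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Mnat}{M$^{\natural}$}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{On Classes of Discrete Functions Closed under\\
Convolution and Network Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
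\maketitle

\begin{abstract}
Among the standard kinds of discrete convexity, only M-convexity and its relatives are preserved by network induction. This paper explains why, by determining the largest classes that can be closed under convolution. A function on the integer lattice is called jump convex if its minimizers form a jump system after the addition of any separable convex function. We prove that jump convexity is preserved by convolution and network induction, and that jump convex functions can be minimized in polynomial time. Conversely, consider any class closed under convolution, restriction to boxes, addition of affine functions, and elementary changes of variables, with no convexity assumed. We prove that it consists of separable functions, or consists of jump convex functions up to a common dilation, or contains a positive multiple of every function on every box of a certain lattice.
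\end{abstract}

\tableofcontents

\section{Introduction}

The union of two matroids is a matroid, and so is the image of a matroid under matchings in a bipartite graph. In discrete convex analysis \cite{Mbook} the first construction becomes the {\em convolution}
\[
(f_{1} \Box f_{2})(y) = \inf\{ f_{1}(x)+f_{2}(x') \mid x+x'=y,\ x,x' \in \ZZ^{n} \},
\]
and the second becomes the {\em network induction}, in which a production cost is transformed by an integral flow with convex arc costs. These are the operations by which a large system is assembled from small ones. It is therefore natural to ask of any notion of discrete convexity whether it survives them.

Murota \cite{Mnet} examined eleven classes of functions from this viewpoint. Four of them are closed under network induction: the M-convex, \Mnat-convex, jump M-convex, and jump \Mnat-convex functions. Each of the other seven is excluded by a counterexample. The same paper points out two gaps on the positive side. It has no class of functions for general jump systems, although jump systems as sets admit the operations \cite{BC95,KS05}. Moreover, jump M-convexity cannot be recognized from the minimizers of linear perturbations, as most other kinds of discrete convexity can.

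An examination of known classes leaves open whether some quite different notion of convexity might also be closed under these operations. The objective of this paper is to settle this question. We call $f:\ZZ^{n}\to\RR\cup\{+\infty\}$ {\em jump convex} if, for every separable convex function $\varphi$, the set of minimizers of $f+\varphi$ is a jump system or is empty. The results are as follows.
\begin{itemize}
\item
Operations: Jump convexity is preserved by direct sum, splitting, aggregation, convolution, and network induction (Theorem~\ref{THnet}). The class contains the four classes above and all separable convex functions on arbitrary jump systems. Its constant-parity members are exactly the jump M-convex functions (Theorem~\ref{THknown}). This fills both gaps.

\item
Minimization: A local minimum of a jump convex function is a global minimum, steepest descent follows a shortest path to the set of minimizers, and a minimizer can be found in polynomial time (Theorems \ref{THgeo} and \ref{THpoly}).

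\item
Classification: Apart from separable functions and dilations of the lattice, there is no other possibility. Any other class closed under convolution and a few elementary operations is {\em universal}, which means that it places no restriction on function values (Theorem~\ref{THclass}).
\end{itemize}
For classes closed under network induction the two exceptions disappear, and we obtain a dichotomy (Theorem~\ref{THdich}). Either all members are jump convex, or the class is universal and its minimization requires exponentially many function evaluations.

The proofs are based on the {\em edges} of a function, that is, the pairs of points that can be made its only minimizers by a linear perturbation and a restriction to a box. Table~\ref{TBedge} summarizes the resulting picture.

\begin{table}[t]
\begin{center}
\caption{Classes closed under direct sum and network induction}
\label{TBedge}
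\medskip
\begin{tabular}{l|l|l}
\hline
Class & Edge vectors & Reference \\ \hline\hline
M-convex & $\unit{i}-\unit{j}$ & \cite{Mstein} \\
\Mnat-convex & $\unit{i}-\unit{j}$, \ $\pm\unit{i}$ & \cite{Mbook} \\
Jump M-convex & $\pm\unit{i}\pm\unit{j}$ & \cite{KMT07} \\
Jump \Mnat-convex & see Theorem~\ref{THknown}\,(4) & \cite{Mnote} \\ \hline
Jump convex & $\pm\unit{i}\pm\unit{j}$, \ $\pm\unit{i}$ & Theorem~\ref{THnet} \\ \hline
Universal & some vector of length $\geq 3$ & Theorem~\ref{THdich} \\ \hline
\multicolumn{3}{l}{Here $\unit{i}$ is the $i$th unit vector, and $\pm\unit{i}\pm\unit{j}$ includes $\pm 2\cdot\unit{i}$.}
\end{tabular}
\end{center}
\end{table}

The class itself has appeared recently in another form. For functions on $\{0,1\}^{n}$, Cheung, Chin, Liu, and Vinzant \cite{CCLV} defined valuated $\Delta$-matroids by requiring that all edges have length at most two. Shao and Xu \cite{SX} extended this condition to $\ZZ^{n}$, under the name of valuated jump systems, in their work on weighted general factors. Up to sign, these are our jump convex functions (Theorem~\ref{THedge}). The contribution of the present paper is the closure, minimization, and classification theorems.

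The closure theorem extends that of Kobayashi, Murota, and Tanaka \cite{KMT07} for constant parity, and gives it a short proof. The minimization theorems unify two cases that have been treated separately: separable convex functions on jump systems \cite{AFN95,Min,ST07}, and jump M-convex functions \cite{MS21,Mjump,ST07}. The classification has two kinds of predecessors. Danilov and Koshevoy \cite{DK04} related classes of lattice sets without holes to unimodular systems, and Gul and Stacchetti \cite{GS99} proved a maximality theorem for gross substitutes. Jump systems, which may have holes, lie outside the scope of both. Feder \cite{Fed01} showed that a Boolean relation that is not a delta-matroid can be used to copy variables. We use this idea of copying in the proof of universality.

This paper is organized as follows. Section~\ref{SCdef} introduces jump convex functions and relates them to the known classes. Section~\ref{SCope} deals with operations and minimization, and Section~\ref{SCclass} with the classification. The longer proofs are collected in Section~\ref{SCproof}.

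\section{Definitions of Jump Convex Functions}
\label{SCdef}

Let $N=\{1,2,\ldots,n\}$. For a vector $x$ we write $x(N)$ for its component sum and $\|x\|$ for its $\ell_{1}$-norm. The smallest integer box containing $x,y\in\ZZ^{n}$ is denoted by $[x,y]$. Thus $z\in[x,y]$ if and only if $\|x-z\|+\|z-y\|=\|x-y\|$.

A function means a map $f:\ZZ^{n}\to\RR\cup\{+\infty\}$ whose effective domain $\dom f=\{x\mid f(x)<+\infty\}$ is nonempty. An operation is applied only when its result is a function in this sense. We call $f$ {\em bounded} if $\dom f$ is finite. The {\em restriction} of $f$ to a set takes the value $+\infty$ outside that set. We write $f[-c](x)=f(x)-\langle c,x\rangle$, and $\delta_{S}$ for the function equal to $0$ on $S$ and $+\infty$ elsewhere.

A function is {\em separable} if it has the form $\sum_{i}\varphi_{i}(x_{i})$. It is {\em separable convex} if, in addition, each $\dom\varphi_{i}$ is an interval and $\varphi_{i}(t-1)+\varphi_{i}(t+1)\geq 2\varphi_{i}(t)$ for $t\in\dom\varphi_{i}$.

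\subsection{Jump systems and exchange axioms}

An {\em $(x,y)$-increment} is a vector $s=\pm\unit{i}$ with $x+s\in[x,y]$. A nonempty set $S\subseteq\ZZ^{n}$ is a {\em jump system} \cite{BC95} if it satisfies the {\em 2-step axiom}: for $x,y\in S$ and an $(x,y)$-increment $s$, either $x+s\in S$, or $x+s+t\in S$ for some $(x+s,y)$-increment $t$. A two-point set $\{x,y\}$ is a jump system if and only if $\|x-y\|\leq 2$.

A function $f$ is {\em jump \Mnat-convex} \cite{Mnote} if, for all $x,y\in\dom f$ and every $(x,y)$-increment $s$, the inequality
\begin{equation}\label{exc}
 f(x)+f(y)\geq f(x+w)+f(y-w)
\end{equation}
holds for $w=s$ or for $w=s+t$ with some $(x+s,y)$-increment $t$. It is {\em jump M-convex} if $w$ can always be chosen with $\|w\|=2$, {\em \Mnat-convex} if $w$ can be chosen in the form $\pm\unit{i}$ or $\unit{i}-\unit{j}$, and {\em M-convex} if $w$ can be chosen in the form $\unit{i}-\unit{j}$.

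\subsection{Minimizers and edges}

A function $f$ is {\em jump convex} if $\argmin(f+\varphi)$ is a jump system or is empty for every separable convex $\varphi$.

Two distinct points $x,y\in\dom f$ form an {\em edge} of $f$ if, for some $c\in\RR^{n}$, they are the only minimizers of $f[-c]$ on $[x,y]$. We call $\pm(y-x)$ the {\em edge vectors} and $\|y-x\|$ the {\em length} of the edge.

\begin{lemma}\label{LMedge}
\quad

\noindent{\rm (1)}
Any two points of $\dom f$ are joined by a sequence of edges $\{x,y\}$, each satisfying $[x,y]\cap\dom f=\{x,y\}$.

\noindent{\rm (2)}
Let $B$ be a box, $i\in N$, and $\alpha<\beta$. Suppose that $f[-c]$ has unique minimizers $x,y\in\dom f$ on the slices $z_{i}=\alpha$ and $z_{i}=\beta$ of $B$, and that no $z\in B\cap\dom f$ has $\alpha<z_{i}<\beta$. Then $\{x,y\}$ is an edge.

\noindent{\rm (3)}
If $f_{m}\to f$ pointwise, every edge of $f$ is an edge of $f_{m}$ for all large $m$.
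\end{lemma}
\begin{proof}
(1) If $[x,y]$ contains no third point of $\dom f$, choose $c$ with $f[-c](x)=f[-c](y)$. Otherwise take such a third point and use induction on $\|x-y\|$.

(2) Change $c_{i}$ so that $x$ and $y$ have the same value.

(3) The tie between the two points can be restored by a change of $c$ that tends to zero. The finitely many strict inequalities on the box then remain valid.
\end{proof}

The next theorem identifies jump convexity with the condition used in \cite{CCLV,SX}.

\begin{theorem}\label{THedge}
A function is jump convex if and only if all its edges have length at most two.
\end{theorem}
\begin{proof}
An edge is the set of minimizers of $f+\varphi$, where $\varphi$ is a linear function restricted to a box. This shows the only-if part.

For the converse, let $g=f+\varphi$ with $\varphi$ separable convex. Every edge $\{x,y\}$ of $g$ is an edge of $f$. Indeed, replacing each $\varphi_{i}$ by an affine function that agrees with it at $x_{i}$ and $y_{i}$ keeps the values at $x$ and $y$, and decreases no value on $[x,y]$.

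Let $x,y\in S=\argmin g$ and let $s$ be an $(x,y)$-increment. Among the points $z\in S\cap[x,y]$ with $\langle s,z-x\rangle>0$, take one nearest to $x$. Every other point $u\in S\cap[x,z]$ has $\langle s,u-x\rangle=0$. Choose $\kappa$ so that
\[
\ell(u)=\|u-x\|-\kappa\langle s,u-x\rangle
\]
vanishes at $z$. The function $\ell$ is affine on $[x,z]$, and it is positive on $S\cap[x,z]$ except at $x$ and $z$. For small $\varepsilon>0$, these two points are therefore the only minimizers of $g+\varepsilon\ell$ on $[x,z]$. Hence $\|z-x\|\leq 2$, which gives the 2-step axiom.
\end{proof}

By Lemma~\ref{LMedge}\,(3), pointwise limits of jump convex functions are jump convex. Letting $\varepsilon\downarrow 0$ in $\varepsilon f$, we see that the effective domain of a jump convex function is a jump system. The following example shows that every jump system occurs.

\begin{example}\label{EXsep}
The restriction of a separable convex function to a jump system $S$ is jump convex. It suffices to verify this for $\delta_{S}$. Consider an edge, which after a shift and sign changes is $\{\zero,y\}$ with $y\geq\zero$. Let $\zero$ and $y$ be the only minimizers of $\langle c,\cdot\rangle$ on $S\cap[\zero,y]$. Let $c_{i}\leq 0$ and $c_{j}\geq 0$ be the smallest and largest coefficients on the support of $y$. The 2-step axiom at $\zero$ with $\unit{i}$ changes the value by at most $c_{i}+c_{j}$, and the axiom at $y$ with $-\unit{j}$ changes it by at most $-c_{i}-c_{j}$. One of the two moves thus leads to a minimizer, and so $\|y\|\leq 2$.
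\end{example}

\subsection{The known classes in terms of edges}

Let $\pi(x)\in\{0,1\}$ denote the parity of $x(N)$.

\begin{theorem}\label{THknown}
\quad

\noindent{\rm (1)}
$f$ is jump M-convex if and only if all its edges have length two. Equivalently, $f$ is jump convex and $\pi$ is constant on $\dom f$.

\noindent{\rm (2)}
$f$ is \Mnat-convex if and only if all its edge vectors have the form $\pm\unit{i}$ or $\unit{i}-\unit{j}$.

\noindent{\rm (3)}
$f$ is M-convex if and only if all its edge vectors have the form $\unit{i}-\unit{j}$.

\noindent{\rm (4)}
$f$ is jump \Mnat-convex if and only if $f+\lambda\pi$ is jump convex for every $\lambda\in\RR$.
\end{theorem}
\begin{proof}
See Section~\ref{SCprfknown}. Parts (2) and (3) are variants of known characterizations.
\end{proof}

By Part (1), $f$ is jump M-convex if and only if every nonempty $\argmin(f+\varphi)$, with $\varphi$ separable convex, is a jump system of constant parity.

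\begin{example}
The function in \cite[Example 2.2]{Mnet} is not jump M-convex, although every $\argmin f[-c]$ is a jump system of constant parity. On the box $[(1,1),(4,2)]$ its finite values are
\[
f(1,1)=\alpha,\qquad f(3,1)=\beta,\qquad f(2,2)=f(4,2)=0,
\]
where $\alpha<\beta$. The four points form a parallelogram, and its diagonal $\{(1,1),(4,2)\}$ is an edge of length four. This edge becomes visible only after the restriction to a box.
\end{example}

\section{Operations on Jump Convex Functions}
\label{SCope}

\subsection{Direct sum and identification}

Jump convexity is clearly preserved by origin shifts, by permutations and sign changes of variables, and by the addition of a separable convex function. It is also preserved by the {\em direct sum} $(f_{1}\oplus f_{2})(x,y)=f_{1}(x)+f_{2}(y)$, since a product of jump systems is a jump system. The essential operation is the identification of variables in pairs.

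\begin{proposition}\label{PRident}
If $f$ is a jump convex function on $\ZZ^{n}\times\ZZ^{m}\times\ZZ^{m}$, then
\[
g(z)=\inf\{f(z,u,u)\mid u\in\ZZ^{m}\}
\]
is jump convex.
\end{proposition}
\begin{proof}
See Section~\ref{SCprfident}.
\end{proof}

\subsection{Transformation by networks}

Consider a directed graph $(V,A)$ with disjoint sets $U,W\subseteq V$ of entrances and exits, and a univariate convex cost $\varphi_{a}$ on each arc $a$. The interval $\dom\varphi_{a}$ expresses the capacity constraint. For $\xi\in\ZZ^{A}$, let $\partial\xi(v)$ be the outflow minus the inflow at $v$. The function {\em induced} from a function $f$ on $\ZZ^{U}$ is
\[
 g(y)=\inf\Bigl\{ f(\partial\xi|_{U})+\sum_{a\in A}\varphi_{a}(\xi(a)) \Bigm|
 \partial\xi|_{W}=-y,\ \ \partial\xi|_{V\setminus(U\cup W)}=\zero \Bigr\}
 \qquad(y\in\ZZ^{W}).
\]
Special cases are the {\em splitting}, which substitutes a sum of new variables for a variable, and the {\em aggregation}, which minimizes over a group of variables with a prescribed sum. The convolution is a direct sum followed by an aggregation.

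\begin{theorem}\label{THnet}
The network induction of a jump convex function is jump convex. In particular, jump convexity is preserved by splitting, aggregation, and convolution.
\end{theorem}
\begin{proof}
For each arc $a$, take the bivariate function that equals $\varphi_{a}(t)$ at $(t,t)$ and is $+\infty$ off the diagonal. For each vertex, take the indicator function of its balance equation. This has a variable for each incident arc end, and a further variable for the supply or demand if the vertex is in $U\cup W$. Each of these functions is the restriction of a separable convex function to a jump system of the form $\{z\mid\sum_{i}\pm z_{i}=0\}$, and so is jump convex.

Form the direct sum of these functions and $f$. Identify the two variables belonging to each arc end, and the two variables belonging to each entrance. The result is $g$, and Proposition~\ref{PRident} applies.
\end{proof}

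\begin{remark}
Network induction preserves the component sum. Hence Theorems \ref{THnet} and \ref{THknown}\,(1) imply the theorem of \cite{KMT07} that it preserves jump M-convexity.
\end{remark}

\begin{example}
The same proof works for undirected graphs with a jump convex function at every vertex. For instance, prescribe at each nonterminal vertex of a weighted graph a set of admissible degrees whose consecutive elements differ by at most two. The minimum weight of an admissible subgraph is then a jump convex function of the degrees at the terminals. It need not be jump \Mnat-convex, since $\delta_{\{0,2,3\}}$ arises in this way.
\end{example}

\subsection{Minimization}

\begin{theorem}\label{THgeo}
Let $f$ be a bounded jump convex function, and let $x\in\dom f$ not be a minimizer. Let $y$ maximize
\[
 \frac{f(x)-f(y)}{\|x-y\|}
 \qquad\mbox{subject to}\quad 1\leq\|x-y\|\leq 2 .
\]
Then $f(y)<f(x)$, and $y\in[x,z]$ for some minimizer $z$ of $f$ that is nearest to $x$.
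\end{theorem}
\begin{proof}
See Section~\ref{SCprfmin}.
\end{proof}

Thus the total length of the steps of steepest descent equals the initial distance to $\argmin f$. By restriction to boxes we also obtain an optimality criterion for every jump convex function, bounded or not: $x\in\dom f$ is a minimizer if and only if $f(x)\leq f(y)$ whenever $\|x-y\|\leq 2$.

\begin{theorem}\label{THpoly}
Suppose that a jump convex function $f$ is given by an evaluation oracle, together with a point of $\dom f$ and a box with side lengths at most $L$ containing $\dom f$. Then a minimizer of $f$ can be found with a number of evaluations and arithmetic operations polynomial in $n$ and $\log(L+2)$.
\end{theorem}
\begin{proof}
See Section~\ref{SCprfmin}.
\end{proof}

The theorem assumes that $f$ can be evaluated. We do not claim an efficient method for evaluating a function induced by a network.

\section{Classes Closed under the Operations}
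\label{SCclass}

\subsection{Convolution}

A nonempty class $\cC$ of functions, in any numbers of variables, is called a {\em convolution class} if it is closed under the following operations.
\begin{description}
\item[(C1)] Origin shift, permutation of variables, and insertion or deletion of a variable that is zero throughout the effective domain.
\item[(C2)] Addition of an affine function, and restriction to a finite box.
\item[(C3)] Convolution of two bounded members.
\end{description}
No convexity or exchange property is assumed, nor closure under limits or scalar multiples.

A function $f$ is the {\em $k$-dilation} of $g$ if, for some $b\in\ZZ^{n}$, we have $\dom f\subseteq b+k\ZZ^{n}$ and $f(b+kx)=g(x)$ for all $x$. For integers $k\geq 1$ and $d\geq 0$, define the lattice
\[
 \Lambda^{n}_{k,d}=\{x\in k\ZZ^{n}\mid x(N)\in kd\ZZ\}.
\]
For example, $\Lambda^{n}_{1,1}=\ZZ^{n}$, while $\Lambda^{n}_{1,2}$ and $\Lambda^{n}_{1,0}$ consist of the vectors of even sum and of zero sum. We say that $\cC$ is {\em universal of type $(k,d)$} if both of the following hold.
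\begin{itemize}
\item The effective domain of each member lies in a coset of $\Lambda^{n}_{k,d}$.
\item For every $n$, every nonempty intersection $P$ of a finite box with a coset of $\Lambda^{n}_{k,d}$, and every function $g$ with $\dom g=P$, we have $\varepsilon g\in\cC$ for some $\varepsilon>0$.
\end{itemize}
The following is the main theorem of this paper.

\begin{theorem}\label{THclass}
Every convolution class $\cC$ satisfies one of the following.

\noindent{\rm (A)} All members of $\cC$ are separable.

\noindent{\rm (B)} For some $k\geq 1$, all members of $\cC$ are $k$-dilations of jump convex functions.

\noindent{\rm (C)} For some $k\geq 1$ and $d\geq 0$, the class $\cC$ is universal of type $(k,d)$.
\end{theorem}
\begin{proof}
See Section~\ref{SCprfclass}.
\end{proof}

None of the alternatives can be narrowed. The separable functions form a convolution class. So do the $k$-dilations of jump convex functions, by Theorem~\ref{THnet}, and so do all functions whose effective domains lie in cosets of $\Lambda^{n}_{k,d}$. If a universal class is closed under positive multiples and pointwise limits, then it is the whole of this last class. The theorem does not enumerate the subclasses within (A) and (B).

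There is a counterpart for sets. A {\em face} of a finite set means the subset on which a linear function is minimized.

\begin{theorem}\label{THset}
Let $\cS$ be a nonempty class of nonempty finite sets of integer vectors. Suppose that it is closed under the changes of variables in {\rm (C1)}, nonempty intersections with boxes, faces, and Minkowski sums. Then all its members are products of one-dimensional sets, or all are $k$-dilations of jump systems for some fixed $k$, or $\cS$ consists of all nonempty finite subsets of the cosets of the lattices $\Lambda^{n}_{k,d}$ for some fixed $k$ and $d$.
\end{theorem}
\begin{proof}
See Section~\ref{SCprfclass}.
\end{proof}

If holes are forbidden, we are led back to \Mnat-convexity, in agreement with \cite{DK04,GS99}. The following applies, for instance, to any class of integrally convex functions.

\begin{corollary}\label{COext}
If every member of a convolution class extends to a convex function on $\RR^{n}$, then every member is \Mnat-convex.
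\end{corollary}
\begin{proof}
See the end of Section~\ref{SCprfclass}.
\end{proof}

\subsection{Network induction}

A {\em network class} is a nonempty class closed under origin shift, direct sum, and network induction. The other operations in (C1) and (C2) are inductions by networks of disjoint arcs and isolated vertices. Hence a network class is a convolution class.

\begin{theorem}\label{THdich}
For a network class $\cC$ the following are equivalent.

\noindent{\rm (a)} All members of $\cC$ are jump convex.

\noindent{\rm (b)} There is no $d$ for which $\cC$ is universal of type $(1,d)$.

\noindent{\rm (c)} There is a constant $r$ such that, for every $f\in\cC$, a point $x\in\dom f$ is a minimizer whenever $f(x)\leq f(y)$ for all $y$ with $\|x-y\|\leq r$.

\noindent{\rm (d)} The bounded members of $\cC$, given as in Theorem~\ref{THpoly}, can be minimized with polynomially many evaluations.
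\end{theorem}
\begin{proof}
Theorems \ref{THgeo} and \ref{THpoly} show that (a) implies (c) and (d).

Splitting a member whose effective domain is a single point produces an edge vector $\unit{i}-\unit{j}$. This excludes (A) in Theorem~\ref{THclass} and forces $k=1$ in (B) and (C). Hence (b) implies (a).

Finally, suppose that $\cC$ is universal of type $(1,d)$. Let $P$ be the set of $x\in\{0,1\}^{2m}$ with $x(N)\in m+d\ZZ$, so that $|P|\geq\binom{2m}{m}$. For each $z\in P$, the class contains a function with effective domain $P$ that is negative at $z$ and zero on the rest of $P$. For large $m$ these functions violate (c), and their minimization takes $|P|-1$ evaluations in the worst case. Thus each of (c) and (d) implies (b).
\end{proof}

Within the jump convex functions, three of the known classes are singled out by one-dimensional obstructions. We say that $\cC$ {\em exposes} a set if that set equals $\argmin f$ for some bounded $f\in\cC$.

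\begin{corollary}
Let $\cC$ be a network class of jump convex functions. All its members are jump M-convex if and only if it does not expose $\{0,1\}$. All are \Mnat-convex if and only if it does not expose $\{0,2\}$. All are M-convex if and only if it exposes neither.
\end{corollary}
\begin{proof}
Every edge of a member is exposed. If its vector $v$ has $v(N)\neq 0$, aggregating all variables and shifting exposes $\{0,|v(N)|\}$. Conversely, an exposed two-point set is an edge. Now apply Theorem~\ref{THknown}.
\end{proof}

\section{Proofs}
\label{SCproof}

The proofs are arranged as follows.
\begin{itemize}
\item Section~\ref{SCprfknown}: a reduction to $0$-$1$ variables, and Theorem~\ref{THknown}.
\item Section~\ref{SCprfident}: Proposition~\ref{PRident} on identification.
\item Section~\ref{SCprfmin}: Theorems \ref{THgeo} and \ref{THpoly} on minimization.
\item Section~\ref{SCprfclass}: Theorems \ref{THclass} and \ref{THset} and Corollary~\ref{COext}.
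\end{itemize}

\subsection{Proof for the characterizations by edges}
\label{SCprfknown}

Let $[a,b]$, with $a\leq b$, be a finite box meeting $\dom f$. Take disjoint index sets $U_{i}$ with $|U_{i}|=b_{i}-a_{i}$. For a $0$-$1$ vector $p$ on their union, put $\sigma(p)_{i}=a_{i}+p(U_{i})$. We call $h(p)=f(\sigma(p))$ the {\em $0$-$1$ form} of $f$ on $[a,b]$. For sets, this is the correspondence between jump systems and delta-matroids in \cite{KS05}.

\begin{lemma}\label{LMform}
Let $h$ be a $0$-$1$ form of $f$.

\noindent{\rm (1)}
If $\{p,q\}$ is an edge of $h$, then either $p-q=\unit{u}-\unit{v}$ with $u,v$ in the same $U_{i}$, or $\{\sigma(p),\sigma(q)\}$ is an edge of $f$ of the same length. In particular, $h$ is jump convex if $f$ is.

\noindent{\rm (2)}
If $\{x,y\}$ is an edge of $f$ and the box is $[x,y]$, then $h$ has an edge of the same length.
\end{lemma}
\begin{proof}
(1) Let $p$ and $q$ be the only minimizers of $h[-c]$ on $[p,q]$. Suppose first that some $U_{i}$ contains $u,v$ with $p_{u}=q_{v}=1$ and $p_{v}=q_{u}=0$. Interchanging these two coordinates in both $p$ and $q$ keeps the sum of the two values of $h[-c]$. Both new points are therefore minimizers, and so $q=p-\unit{u}+\unit{v}$.

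Otherwise $x=\sigma(p)$ and $y=\sigma(q)$ satisfy $\|x-y\|=\|p-q\|$. The map $\sigma$ takes $[p,q]$ onto $[x,y]$, and $x$ and $y$ have unique preimages in $[p,q]$. For $x_{i}\neq y_{i}$, let $c'_{i}$ be the mean of $c_{u}$ over the $u\in U_{i}$ with $p_{u}\neq q_{u}$, and put $c'_{i}=0$ otherwise. For $z\in[x,y]$, the mean of $h[-c]$ over the preimages of $z$ in $[p,q]$ is $f[-c'](z)$ plus a constant independent of $z$. Hence $x$ and $y$ are the only minimizers of $f[-c']$ on $[x,y]$.

(2) The corners $x$ and $y$ have unique preimages, and an affine function of $\sigma(p)$ is affine in $p$.
\end{proof}

We use the following known facts, where $\dom h\subseteq\{0,1\}^{m}$.
\begin{itemize}
\item
If $\dom h$ and all sets $\argmin h[-c]$ are jump systems of constant parity, then $h$ is jump M-convex (\cite{Mmax}; see \cite[Theorem 2.6]{Mnet}).
\item
If every $\argmin h[-c]$ is the set of integer points of an integral generalized polymatroid, then $h$ is \Mnat-convex \cite[Theorem 6.30]{Mbook}.
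\item
A polytope whose one-dimensional faces are parallel to vectors $\unit{u}$ or $\unit{u}-\unit{v}$ is a generalized polymatroid (Tomizawa; see \cite[Section 17]{Fuj05}).
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{THknown}]
If \eqref{exc} holds for an edge $\{x,y\}$, then $x+w$ is also a minimizer on $[x,y]$, and hence $y-x=w$. This proves the only-if parts of (1)--(3). It also shows that jump \Mnat-convex functions are jump convex. The two conditions in (1) are equivalent by Theorem~\ref{THedge} and Lemma~\ref{LMedge}\,(1).

For the if-parts, let $x,y\in\dom f$ be distinct and let $h$ be the $0$-$1$ form of $f$ on $[x,y]$. In (1), $h$ is jump convex with an effective domain of constant parity, so it is jump M-convex by the first fact. In (2), the edge vectors of $h$ have the form $\pm\unit{u}$ or $\unit{u}-\unit{v}$ by Lemma~\ref{LMform}. The ends of a one-dimensional face of the convex hull of $\argmin h[-c]$ form an edge of $h$. Hence $h$ is \Mnat-convex by the other two facts. In both cases the exchange axiom for $h$ at the preimages of $x$ and $y$ gives the axiom for $f$ at $x$ and $y$. Part (3) follows from (2), because $x(N)$ is then constant on $\dom f$ by Lemma~\ref{LMedge}\,(1).

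For (4), define $\tilde f(\pi(x),x)=f(x)$, with $\tilde f=+\infty$ elsewhere. By \cite[Theorem 3.2]{Mnote}, $f$ is jump \Mnat-convex if and only if $\tilde f$ is jump M-convex. Adding $\lambda\pi$ to $f$ adds a linear function to $\tilde f$, and the only-if part follows. Conversely, an edge of $\tilde f$ projects to an edge $\{x,y\}$ of $f+\lambda\pi$ for a suitable $\lambda$, where $|\lambda|$ is taken large if $\pi(x)=\pi(y)$. Then $\|x-y\|\leq 2$, so the edge of $\tilde f$ has length two. Part (1) now applies.
\end{proof}

\subsection{Proof for the identification of variables}
\label{SCprfident}

We first identify a single pair of $0$-$1$ variables. The idea is to compare the two cases in which they agree with a case in which they disagree. A comparison through an intermediate optimum, with ties created by one linear term, is also used in \cite[Lemma 2]{SX}.

\begin{lemma}\label{LMpair}
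Let $h$ be jump convex with $\dom h\subseteq\{0,1\}^{m+2}$, and write $h_{\alpha\beta}(z)=h(z,\alpha,\beta)$. Then $g=\min\{h_{00},h_{11}\}$ is jump convex.
\end{lemma}
\begin{proof}
Let $\{p,q\}$ be an edge of $g$. After restricting $z$ to $[p,q]$ and adding a linear function of $z$, we may assume that $\argmin g=\{p,q\}$. If one of $h_{00}$ and $h_{11}$ attains $\min g$ at both points, we obtain an edge of $h$ of the same length, and we are done. Otherwise we may assume that $p$ is the unique minimizer of $h_{00}$ and $q$ is the unique minimizer of $h_{11}$.

If $h_{01}$ and $h_{10}$ were both identically $+\infty$, then $(p,0,0)$ and $(q,1,1)$ would form an edge of $h$ of length at least three. By symmetry we may thus assume that $h_{01}$ takes a finite value. Add a small generic linear function of $z$. Then $h_{01}$ has a unique minimizer $r$, while $p$ and $q$ remain the unique minimizers of $h_{00}$ and $h_{11}$. By Lemma~\ref{LMedge}\,(2), both
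\[
 \{(p,0,0),\,(r,0,1)\}\qquad\mbox{and}\qquad\{(r,0,1),\,(q,1,1)\}
\]
are edges of $h$. It follows that $\|p-r\|\leq 1$ and $\|r-q\|\leq 1$, and hence $\|p-q\|\leq 2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRident}]
The function $g$ is the pointwise limit of the functions obtained by confining $u$ to growing finite boxes. We may therefore assume that $u$ ranges over a finite box $T$.

Let $\{x,y\}$ be an edge of $g$. The $0$-$1$ form of $f$ on $[x,y]\times T\times T$ is jump convex by Lemma~\ref{LMform}\,(1). Identify the corresponding $0$-$1$ variables of the two copies of $T$, one pair at a time. The result is jump convex by Lemma~\ref{LMpair}, and it is the $0$-$1$ form of $g$ on $[x,y]$. Lemma~\ref{LMform}\,(2) gives $\|x-y\|\leq 2$.
\end{proof}

\subsection{Proof for minimization}
\label{SCprfmin}

\begin{proof}[Proof of Theorem~\ref{THgeo}]
For $\lambda\geq 0$ put $f_{\lambda}(z)=f(z)+\lambda\|z-x\|$. Let $\lambda_{1}>0$ be the maximum of $(f(x)-f(z))/\|x-z\|$ over all $z\neq x$. The jump system $\argmin f_{\lambda_{1}}$ contains $x$ and another point, and hence a point at distance one or two from $x$. Therefore $y\in\argmin f_{\lambda_{1}}$ and $f(y)<f(x)$.

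Choose $\lambda_{0}\in(0,\lambda_{1})$ so small that $\argmin f_{\lambda_{0}}$ consists of the minimizers of $f$ nearest to $x$. On a finite box containing $\dom f$, take a separable function $\psi=\sum_{i}\psi_{i}$ with strictly convex $\psi_{i}$ and with unique minimizer $y$. Take it so small that $\argmin(f_{\lambda}+\psi)\subseteq\argmin f_{\lambda}$ for $\lambda=\lambda_{0},\lambda_{1}$. There is a nonempty open set of such choices of the values $\psi_{i}(t)$.

As a linear form in these values, $\psi(z)$ has a $0$-$1$ coefficient vector that determines $z$. Three distinct $0$-$1$ vectors are affinely independent. Consequently, for generic $\psi$, no two of the lines
\[
 \lambda\mapsto f(z)+\psi(z)+\lambda\|z-x\| \qquad (z\in\dom f)
\]
coincide, and no three pass through a common point.

Now decrease $\lambda$ from $\lambda_{1}$ to $\lambda_{0}$. The minimizer of $f_{\lambda}+\psi$ starts at $y$ and ends at a minimizer of $f$ nearest to $x$. Whenever it changes from $z$ to $z'$, the set $\{z,z'\}$ is the whole set of minimizers, so $\|z'-z\|\leq 2$. The difference $\|z'-x\|-\|z-x\|$ is positive, is at most $\|z'-z\|$, and has the same parity as $\|z'-z\|$. It thus equals $\|z'-z\|$, which means that $z\in[x,z']$. Combining these inclusions proves the theorem.
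\end{proof}

Theorem~\ref{THpoly} now follows by the domain reduction method of Shioura and Tanaka \cite{ST07}. We use their theorem that a separable convex function can be minimized over a finite jump system in time polynomial in $n$ and $\log(L+2)$, given a membership oracle and an initial point. The method also needs a central point, for which we include a short existence proof.

\begin{lemma}\label{LMcenter}
Let $S$ be a finite jump system. Let $a_{i}$ and $b_{i}$ be the minimum and maximum of the $i$th coordinate on $S$, and put $m_{i}=\lfloor(b_{i}-a_{i})/(3n)\rfloor$. Then $S$ meets the box $B=[a+m,\,b-m]$.
\end{lemma}
\begin{proof}
Suppose not. Among all pairs $(x,i)$ such that $x\in S$ is nearest to $B$ and violates its $i$th bounds, choose one with $m_{i}$ largest. By symmetry let $x_{i}<a_{i}+m_{i}$. Then $x+\unit{i}\notin S$.

Let $T$ be the set of signed unit vectors $t\neq-\unit{i}$ with $x+\unit{i}+t\in S$. Each such step $t$ must increase the distance to $B$. Hence $t=\pm\unit{j}$ with $j\neq i$, and $x+\unit{i}+t$ is a nearest point violating the $j$th bounds. It follows that $\langle t,y-x\rangle\leq m_{j}\leq m_{i}$ for all $y\in S$.

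Take $y\in S$ with $y_{i}=b_{i}$. As long as $\langle t,y-x\rangle>0$ for some $t\in T$, move $y$ toward $x$ by the 2-step axiom with increment $-t$. There are at most $(n-1)m_{i}$ such moves, and each lowers $y_{i}$ by at most one. At the end we still have $y_{i}>x_{i}$. The 2-step axiom at $x$ with increment $\unit{i}$ then gives $t\in T$ with $\langle t,y-x\rangle>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THpoly}]
We repeatedly restrict $f$ to a smaller box that contains a minimizer. Let $S$ be the current effective domain. By the cited algorithm, compute $a$ and $b$, and then find $x\in S\cap B$ by minimizing the distance to the box $B$ of Lemma~\ref{LMcenter}. If no point within distance two improves on $x$, then $x$ is a minimizer.

Otherwise take $y$ as in Theorem~\ref{THgeo} and an index $i$ with $y_{i}\neq x_{i}$. Impose $z_{i}\geq x_{i}+1$ if $y_{i}>x_{i}$, and $z_{i}\leq x_{i}-1$ otherwise. A minimizer survives by Theorem~\ref{THgeo}, and $y$ serves as the next initial point. The integer $b_{i}-a_{i}$ is multiplied by a factor less than $1-1/(3n)$. Hence there are $O(n^{2}\log(L+2))$ iterations.
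\end{proof}

\subsection{Proof for the classification}
\label{SCprfclass}

Let $\cC$ be a convolution class, and let $\cS$ be the class of the sets $\argmin f$ for bounded $f\in\cC$. Then $\cS$ is closed under the changes of variables in (C1), nonempty intersections with boxes, and Minkowski sums. It is therefore closed under products, and also under {\em joining}: if $S,T\in\cS$, then
\[
 \{(x,z)\mid (x,u)\in S,\ (-u,z)\in T\ \mbox{for some } u\}
\]
belongs to $\cS$ whenever it is nonempty. Indeed, we insert zero coordinates, take the Minkowski sum, fix the shared coordinates at zero, and delete them.

Let
\[
\cV=\{v\neq\zero\mid\{\zero,v\}\in\cS\}.
\]
By (C1) and (C2), $\cV$ is the set of all edge vectors of members of $\cC$, and $\cV=-\cV$.

\subsubsection{Step 1: The separable case}

Suppose that every vector in $\cV$ has only one nonzero component. We prove (A).

Let $f\in\cC$, fix a coordinate, and write $f^{\alpha}$ for the slice of $f$ on which this coordinate equals $\alpha$. Take $\alpha<\beta$ and a finite box $B$ in the other coordinates that meets both $\dom f^{\alpha}$ and $\dom f^{\beta}$. For generic $c$, each slice $f^{\gamma}[-c]$ with $\alpha\leq\gamma\leq\beta$ that is finite somewhere on $B$ has a unique minimizer on $B$. By Lemma~\ref{LMedge}\,(2) and the assumption on $\cV$, the minimizers of consecutive such slices coincide. Hence
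\begin{equation}\label{same}
\mbox{$f^{\alpha}[-c]$ and $f^{\beta}[-c]$ have the same minimizer on $B$.}
\end{equation}

Let $p\in\dom f^{\alpha}$ and $q\in\dom f^{\beta}$. Applying \eqref{same} to $B=[p,q]$, with $c$ strongly favoring the corner $p$, gives $p\in\dom f^{\beta}$. By symmetry the two slices have the same effective domain.

If $f^{\alpha}-f^{\beta}$ were not constant on this domain, then by Lemma~\ref{LMedge}\,(1) it would take different values at two points $p,q$ with no third point of the domain in $[p,q]$. For an open set of $c$, one slice would then prefer $p$ and the other $q$, contrary to \eqref{same}. Thus, in each coordinate, any two nonempty slices differ by a constant. This means that $f$ is separable.

\subsubsection{Step 2: The dilation factor}

From now on suppose that $\cV$ contains a vector with at least two nonzero components. We first observe that
\begin{equation}\label{wire}
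 (\alpha,\beta,w)\in\cV,\quad \alpha\neq 0,\ \beta\neq 0
 \quad\Longrightarrow\quad (\alpha,-\alpha)\in\cV .
\end{equation}
To see this, add the sets $\{\zero,(\alpha,0,\beta,w)\}$ and $\{\zero,(0,-\alpha,-\beta,-w)\}$, and fix the third coordinate at zero.

Let $k$ be the least positive integer with $(k,-k)\in\cV$. We claim that all components of all vectors in $\cV$ are multiples of $k$. If not, take $(\alpha,w)\in\cV$ with $\alpha>0$ not divisible by $k$ and as small as possible. Add the sets $\{\zero,(\alpha,w,0)\}$ and $\{\zero,(k,\zero,-k)\}$, and confine the first coordinate to the interval between $\alpha$ and $k$. Exactly two points remain, so $(\alpha-k,w,k)\in\cV$. If $\alpha>k$, this contradicts the choice of $\alpha$. If $\alpha<k$, it contradicts the choice of $k$ by \eqref{wire}. The claim follows.

By Lemma~\ref{LMedge}\,(1), every effective domain now lies in a coset of $k\ZZ^{n}$. The functions whose $k$-dilations belong to $\cC$ form a convolution class. Replacing $\cC$ by this class, we may assume that $k=1$. If all vectors in $\cV$ have length at most two, then (B) holds by Theorem~\ref{THedge}.

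Since $(1,-1)\in\cV$, the class $\cS$ contains the segments $\{(t,-t)\mid t\in\ZZ,\ |t|\leq m\}$. Adding a long segment on two coordinates and fixing one of them at zero aggregates these coordinates. Adding it on an old coordinate and a new zero coordinate splits the old one. Thus $\cS$ is closed under aggregation, and under splitting followed by intersection with a finite box.

In the remaining steps we assume that some $v\in\cV$ has $\|v\|\geq 3$, and we prove (C).

\subsubsection{Step 3: All sets of constant sum}

Split each nonzero $v_{i}$ into $|v_{i}|$ coordinates, confined to $\{0,1\}$ or $\{0,-1\}$ according to its sign. This gives a vector $u\in\cV$ with $\|v\|$ components, all equal to $\pm 1$.

Let $b_{p}$ denote a vector with $p$ components $+1$ and $p$ components $-1$. Joining $\{\zero,u\}$ and $\{\zero,-u\}$ along one coordinate gives $b_{p}\in\cV$ for $p=\|v\|-1\geq 2$. Joining $\{\zero,b_{p}\}$ and $\{\zero,b_{q}\}$ along a pair of opposite components gives $b_{p+q-1}$. Hence $b_{p}\in\cV$ for arbitrarily large $p$. By aggregation, $\cV$ contains every nonzero integer vector of component sum zero.

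Let $x^{1},\ldots,x^{m}$ have the same component sum. Take the Minkowski sum of the sets
\[
 \{\zero,\ (x^{j}-x^{1},\,1,\,-1)\}\qquad(j=1,\ldots,m),
\]
and fix the last two coordinates at $(1,-1)$. Exactly one summand is then nonzero. After a shift and the deletion of these coordinates, we obtain $\{x^{1},\ldots,x^{m}\}\in\cS$.

\subsubsection{Step 4: The modulus}

Consider the differences $x(N)-y(N)$, where $x$ and $y$ belong to a common member of $\cS$. Since $\cS$ is closed under products, they form a subgroup $d\ZZ$ of $\ZZ$. By Lemma~\ref{LMedge}\,(1), the effective domain of every member of $\cC$ lies in a coset of $\Lambda^{n}_{1,d}$.

We claim that every nonempty finite subset $P$ of such a coset belongs to $\cS$. For $d=0$ this is Step 3. For $d>0$, choose $x,y\in S\in\cS$ with $y(N)-x(N)=d$. Joining $S$ with the zero-sum set $\{(-x,x(N)),\,(-y,y(N))\}$ gives a shift of $\{0,d\}$. Minkowski sums and shifts then give all finite arithmetic progressions of difference $d$. Take one that contains $z(N)$ for all $z\in P$, and join it with the zero-sum set $\{(-z(N),z)\mid z\in P\}$. The result is $P$.

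\subsubsection{Step 5: Arbitrary function values}

Let $P$ be the nonempty intersection of a finite box $B$ with a coset of $\Lambda^{n}_{1,d}$, and let $\dom g=P$. By Step 4, the sets
\[
 T=\{(x,\unit{x},-\unit{x})\mid x\in P\},\qquad
 T'=\{(\zero,-\unit{x},\unit{x})\mid x\in P\}
\]
in $\ZZ^{n}\times\ZZ^{P}\times\ZZ^{P}$ belong to $\cS$. Choose bounded $f,f'\in\cC$ with minimum zero, attained exactly on $T$ and $T'$, respectively. All their other values are at least some $\gamma>0$. For $\varepsilon>0$ define
\[
 g_{\varepsilon}(x)=\min_{u,w}\Bigl\{ f(x,u,w)+\varepsilon\sum_{z\in P}g(z)u_{z}
 +f'(\zero,-u,-w)\Bigr\}\qquad(x\in B),
\]
with $g_{\varepsilon}=+\infty$ outside $B$. This function is obtained from $f$ and $f'$ by (C1)--(C3), so it belongs to $\cC$.

For $x\in P$, the choice $(u,w)=(\unit{x},-\unit{x})$ gives the value $\varepsilon g(x)$. Every other choice gives at least $\gamma-\varepsilon M$, where $M$ is independent of $\varepsilon$ because $f$ is bounded. Hence $g_{\varepsilon}=\varepsilon g$ on $P$ for small $\varepsilon$. Moreover, $\dom g_{\varepsilon}$ contains $P$ and lies both in $B$ and in a single coset of $\Lambda^{n}_{1,d}$, so it equals $P$. Thus $\varepsilon g\in\cC$. This completes the proof of Theorem~\ref{THclass}.

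\begin{proof}[Proof of Theorem~\ref{THset}]
An edge of $\delta_{S}$ is a face of the intersection of $S$ with a box. Hence the set $\cV$, defined from the given class $\cS$ as above, consists of the edge vectors of the functions $\delta_{S}$ with $S\in\cS$. Steps 1--4 use only this fact and the stated closure properties of $\cS$. Applied to these indicator functions, they give the three alternatives.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COext}]
Each member of $\cS$ contains all integer points of its convex hull. In the case of Step 1, all edge vectors are therefore $\pm\unit{i}$. Otherwise $(k,-k)\in\cV$ forces $k=1$. No edge has length at least three, since Step 3 would give $(2,-2)\in\cV$. No edge vector is $\pm(\unit{i}+\unit{j})$, with $i=j$ allowed, since aggregation would give $\{0,2\}\in\cS$. In either case Theorem~\ref{THknown}\,(2) applies.
\end{proof}

\begin{thebibliography}{99}

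\bibitem{AFN95}
Ando, K., Fujishige, S., Naitoh, T.:
A greedy algorithm for minimizing a separable convex function over a finite jump system.
Journal of the Operations Research Society of Japan {\bf 38}, 362--375 (1995)

\bibitem{BC95}
Bouchet, A., Cunningham, W.H.:
Delta-matroids, jump systems, and bisubmodular polyhedra.
SIAM Journal on Discrete Mathematics {\bf 8}, 17--32 (1995)

\bibitem{CCLV}
Cheung, N., Chin, T., Liu, G., Vinzant, C.:
Valuated delta matroids and principal minors of Hermitian matrices.
Algebraic Combinatorics {\bf 9}, 1257--1285 (2026)

\bibitem{DK04}
Danilov, V.I., Koshevoy, G.A.:
Discrete convexity and unimodularity---I.
Advances in Mathematics {\bf 189}, 301--324 (2004)

\bibitem{Fed01}
Feder, T.:
Fanout limitations on constraint systems.
Theoretical Computer Science {\bf 255}, 281--293 (2001)

\bibitem{Fuj05}
Fujishige, S.:
Submodular Functions and Optimization, 2nd edn.
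Elsevier, Amsterdam (2005)

\bibitem{GS99}
Gul, F., Stacchetti, E.:
Walrasian equilibrium with gross substitutes.
Journal of Economic Theory {\bf 87}, 95--124 (1999)

\bibitem{KS05}
Kabadi, S.N., Sridhar, R.:
$\Delta$-matroid and jump system.
Journal of Applied Mathematics and Decision Sciences {\bf 2005}, 95--106 (2005)

\bibitem{KMT07}
Kobayashi, Y., Murota, K., Tanaka, K.:
Operations on M-convex functions on jump systems.
SIAM Journal on Discrete Mathematics {\bf 21}, 107--129 (2007)

\bibitem{Min}
Minamikawa, N.:
Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids.
arXiv preprint (2022)

\bibitem{MS21}
Minamikawa, N., Shioura, A.:
Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems.
Journal of the Operations Research Society of Japan {\bf 64}, 45--60 (2021)

\bibitem{Mstein}
Murota, K.:
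Convexity and Steinitz's exchange property.
Advances in Mathematics {\bf 124}, 272--311 (1996)

\bibitem{Mmax}
Murota, K.:
Characterizing a valuated delta-matroid as a family of delta-matroids.
Journal of the Operations Research Society of Japan {\bf 40}, 565--578 (1997)

\bibitem{Mbook}
Murota, K.:
Discrete Convex Analysis.
SIAM, Philadelphia (2003)

\bibitem{Mjump}
Murota, K.:
M-convex functions on jump systems: A general framework for minsquare graph factor problem.
SIAM Journal on Discrete Mathematics {\bf 20}, 213--226 (2006)

\bibitem{Mnote}
Murota, K.:
A note on M-convex functions on jump systems.
arXiv:1907.06209

\bibitem{Mnet}
Murota, K.:
On basic operations related to network induction of discrete convex functions.
arXiv:2001.03018

\bibitem{SX}
Shao, S., Xu, C.:
Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection.
arXiv:2612.45404

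\bibitem{ST07}
Shioura, A., Tanaka, K.:
Polynomial-time algorithms for linear and convex optimization on jump systems.
SIAM Journal on Discrete Mathematics {\bf 21}, 504--522 (2007)

\end{thebibliography}
\end{document}
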